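# Adversarial Blocking Bandits with Bounded Mean Duration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study blocking bandits in which an oblivious adversary chooses both the reward of each pull and the time for which the pulled arm then stays unavailable. When durations range from $1$ to $\tilde D$, the known bandit algorithms compete with a fraction $\alpha=1/(1+\tilde D)$ of the offline optimum. We determine how far this factor can be raised if the durations of each arm average at most $\bar D$ over every $\tilde D$ consecutive rounds. For integer $\bar D\ge2$, the best factor that is valid for all $\tilde D$ is exactly $\frac1{\bar D}(1-\frac1{\bar D})^{\bar D-1}$ under bandit feedback, which is the throughput of slotted ALOHA. Under full information it is exactly $\frac1{2\bar D-1}$. Any larger factor incurs linear regret once $\tilde D$ is a large enough constant, even with constant rewards. At or below these factors, the minimax regret is $\Theta(\min\{T,(K+\tilde D)B_T\})$ and $\Theta(\min\{T,\tilde DB_T\})$, respectively, for $K$ arms, large $\tilde D$, path variation budget $B_T\ge2$ and horizon $T\ge\max\{K,\tilde D\}$. Our algorithms do not need to know $B_T$, $T$ or $\tilde D$. Finally, if only a moment of order $p<1$ of the durations is bounded, no constant factor is possible.

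## 1 Introduction

In a blocking bandit, an arm that has been pulled cannot be used again until some time has passed. A dispatcher faces this problem when it assigns arriving tasks to servers and learns the length of a task only after accepting it. Bishop et al. [2020] introduced the adversarial version, with arbitrary durations in $\{1,\dots,\tilde D\}$ and rewards of path variation at most $B_T$. They measure performance by the $\alpha$-regret, the shortfall against $\alpha$ times the offline optimum. For $\alpha=1/(1+\tilde D)$ and known $B_T$, their algorithm `RGA` has $\alpha$-regret $\mathcal O(\sqrt{T(2\tilde D+K)B_T})$.

This factor is set by the single longest task. If nearly all tasks take one round and a few take a million, the guarantee is about a millionth of the optimum, however light the average load. We ask whether the maximum duration can be replaced by the mean, and what factor is then optimal.

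The replacement is possible, and it suffices to act greedily with a fixed probability. Our main result is that nothing does better in the worst case. A policy may remember every duration it has met, estimate when long tasks arrive, and correlate its decisions over time. A multi-scale sequence of durations defeats all such strategies at once.

### 1.1 Main Contributions

Throughout, the adversary is oblivious, the minimal duration is $1$, and $\bar D$ bounds the mean duration over windows of $\tilde D$ rounds. We quote the factors for integer $\bar D\ge2$. The theorems cover all real $\bar D>1$.

1. Under bandit feedback, every factor above $\frac1{\bar D}(1-\frac1{\bar D})^{\bar D-1}\approx\frac1{e\bar D}$ has linear regret for large $\tilde D$, even if $B_T=0$ (Theorem 1). Under full information, which Bishop et al. [2020] leave untreated, the same holds above $\frac1{2\bar D-1}$ (Theorem 2).

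2. Bishop et al. [2020] ask whether sub-linear regret is possible when $B_T,\tilde D\in o(T)$ but $\tilde DB_T\in\Omega(T)$. For every constant $\alpha>0$ the answer is no, even with full information and $\bar D$ arbitrarily close to $1$ (Theorem 3).

3. We give two algorithms that attain the factors in item 1 (Theorems 4 and 5). Their regret bounds do not depend on $T$. They are optimal up to constants depending on $\alpha$ and $\bar D$, when $\tilde D$ is large, $B_T\ge2$ and $T\ge\max\{K,\tilde D\}$ (Corollary 1).

4. We show that no lower moment can replace the mean, and that randomisation is necessary (Claims 1 and 2). At the original factor $1/(1+\tilde D)$, with no assumption on the mean, we obtain regret $(2K+1)(B_T+1)$ without knowing $B_T$ (Claim 3). For one arm with constant reward, we also characterise all bandit guarantees that are expressed through the overlap of blocking intervals (Claim 4).

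### 1.2 Related Work

**Blocking Bandits.** Basu et al. [2019] introduced the model with stochastic rewards and fixed durations, and Atsidakou et al. [2021] allow stochastic durations. Cesa-Bianchi et al. [2026] study a fixed duration with unrestricted adversarial rewards. They rule out factors above $1/K$ against the dynamic optimum and turn to periodic benchmarks. The closest work to ours is Bishop et al. [2020], whose model and benchmark we keep.

**Delays and Scheduling.** In bandits with delayed feedback, regret bounds depend on the total delay rather than the largest one [Zimmert and Seldin, 2020]. Our question is the analogue for blocking. Our window constraint is modelled on adversarial queueing [Borodin et al., 2001]. In online interval scheduling [Lipton and Tomkins, 1994] and online job assignment [Ekbatani et al., 2025], a job's length is seen before it is accepted, so the difficulty studied here does not arise.

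**Contention Resolution.** Acting with a fixed probability is the idea of ALOHA [Abramson, 1970, Roberts, 1975]. Two earlier results are close in spirit to Theorem 1. Trotter and Winkler [1998] show that every long enough sequence of events contains $E_i,E_j$ with $i<j$ and $\mathbb P(E_i\setminus E_j)<1/4+\varepsilon$. This is our constant for $\bar D=2$. Fu et al. [2021] show that the optimal constant for single-item online contention resolution is $1/e$ without knowledge of the input distribution, against $1/2$ with it [Alaei, 2014]. Both arguments use Ramsey theory to find one badly served element. We must instead bound the average over all rounds, with constant rewards, against a policy that learns over time.

Our construction borrows two further ideas: hiding the relevant time scale, as in Drucker [2013], and the update rule of reservoir sampling [Vitter, 1985].

## 2 Preliminaries

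**Adversarial blocking bandit.** There are $K\ge1$ arms and $T$ rounds. Before play, the adversary fixes rewards $X^k_t\in[0,1]$ and durations $D^k_t\in\{1,\dots,\tilde D\}$. In round $t$ the policy either idles or pulls an arm from the set $A_t$ of available arms. Pulling $k$ earns $X^k_t$ and blocks $k$ in rounds $t+1,\dots,t+D^k_t-1$. The rewards satisfy
$$\sum_{t<T}\sum_k|X^k_{t+1}-X^k_t|\le B_T.$$

**Bounded mean duration.** Write $\mu=\bar D-1$. We require, for every arm $k$ and every interval $I$ of at most $\tilde D$ rounds, that
$$\sum_{t\in I}(D^k_t-1)\le\mu\tilde D.\tag{1}$$
Taking $\bar D=\tilde D$ recovers the unrestricted model. Since $\tilde D$ is only an upper bound on the durations, it can be increased to allow a longer averaging window.

We say that round $s$ *covers* round $t$ for arm $k$ if $s<t<s+D^k_s$. The *overlap* $N^k_t$ is the number of rounds that cover $t$. It does not depend on the policy.

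**Feedback.** Under *bandit feedback*, the policy sees the reward and duration of the pulled arm after pulling it. Under *full information*, it sees those of all arms at the end of every round.

**Objective.** Let $r(\pi)$ be the total reward of a policy $\pi$, and let $\pi^*$ be an optimal offline schedule. The $\alpha$-regret of $\pi$ is $\alpha r(\pi^*)-\mathbb E[r(\pi)]$. We write $\mathcal R^\alpha_{\rm B}$ and $\mathcal R^\alpha_{\rm F}$ for its minimax value under bandit feedback and full information, where the policy may know all the parameters. Our upper bounds hold against the larger benchmark $U=\sum_t\max_kX^k_t\ge r(\pi^*)$.

**The two factors.** Let $m=\lfloor\mu\rfloor$, $\theta=\mu-m$ and $g_\mu(q)=q(1-q)^m(1-\theta q)$. Define
$$\alpha_{\rm B}(\bar D)=\max_{q\in[0,1]}g_\mu(q),\qquad \alpha_{\rm F}(\bar D)=\max_{J\in\{1,2,\dots\}}\frac{2(J-\mu)}{J(J+1)}.$$
For integer $\bar D$, the maxima are attained at $q=1/\bar D$ and $J=2\bar D-1$, which gives the values quoted above. For example, $\alpha_{\rm B}(2)=1/4$ and $\alpha_{\rm F}(2)=1/3$.

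## 3 Regret Lower Bounds

In this section, $c>0$ and $D_0$ denote constants that depend only on $\alpha$ and $\bar D$. The proofs are in Appendix A.

### 3.1 Limits on the Approximation Factor

**Theorem 1.** *Let $\bar D>1$ and $\alpha_{\rm B}(\bar D)<\alpha\le1$. There are $c$ and $D_0$ such that $\mathcal R^\alpha_{\rm B}\ge cT$ for all $\tilde D,T\ge D_0$, $K\ge1$ and $B_T\ge0$.*

In the hard instance, one arm always pays $1$ and almost all durations are $1$. Time is divided into independent blocks, and each block contains about $\mu$ *traps*: rounds whose blocking lasts until the block ends.

Two features make the instance hard. First, block lengths satisfy $\mathbb P(L\ge t)=1/t$ up to a large cutoff. Every scale therefore takes up the same share of time, and earlier blocks reveal nothing about the scale of the current one. Second, the traps occur early in the block, spread over many scales below $L$. A policy that pulls at rate $q$ on these scales survives with probability about $(1-q)^\mu$. It would like to raise its rate once the traps have passed, but it cannot tell when they have.

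Under full information, the first trap would reveal the end of its block. We use a nested construction instead.

**Theorem 2.** *Let $\bar D>1$ and $\alpha_{\rm F}(\bar D)<\alpha\le1$. There are $c$ and $D_0$ such that $\mathcal R^\alpha_{\rm F}\ge cT$ for all $\tilde D,T\ge D_0$, $K\ge1$ and $B_T\ge0$.*

### 3.2 The Cost of Path Variation

When rewards can change, the adversary can concentrate its long durations on the rounds that pay. This causes regret at every constant factor.

**Theorem 3.** *Let $\bar D>1$ and $0<\alpha\le1$. There are $c$ and $D_0$ such that, for all $\tilde D\ge D_0$, $B_T\ge2$ and $T\ge\max\{K,\tilde D\}$,*
$$\mathcal R^\alpha_{\rm F}\ge c\min\{T,\tilde DB_T\},\qquad \mathcal R^\alpha_{\rm B}\ge c\min\{T,(K+\tilde D)B_T\}.$$

## 4 Matching Algorithms

The proofs for this section are in Appendix B.

### 4.1 Bandit Feedback

Our first algorithm never pulls an arm with probability above $q$. This protects it from traps, and leaves spare probability with which to keep its reward estimates current.

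---
**Algorithm 1:** `Coin-Greedy`

**Input:** $q\in(0,1)$. Set $\eta=\min\{q,(1-q)/K\}$ and $\hat X^k=0$ for all $k$.

In each round with $A_t\ne\emptyset$:

1. Choose a leader $k_t\in\arg\max_{k\in A_t}\hat X^k$.
2. Pull $k_t$ with probability $q$ and each other available arm with probability $\eta$. Idle with the remaining probability.
3. If arm $k$ was pulled, set $\hat X^k=X^k_t$.
---

**Theorem 4.** *Let $\bar D\ge1$, $q\in(0,1)$ and $\alpha\le g_\mu(q)$. The $\alpha$-regret of `Coin-Greedy` is at most*
$$2\Big(q\tilde D+\max\Big\{1,\frac{qK}{1-q}\Big\}\Big)(B_T+1).$$

### 4.2 Full Information

With full information, the policy can run the classical first-fit colouring on the blocking intervals of each arm. It then follows one random colour.

---
**Algorithm 2:** `Colour-Greedy`

**Input:** a maximiser $J$ in the definition of $\alpha_{\rm F}(\bar D)$.

Draw $\chi\in\{0,\dots,J-1\}$ with $\mathbb P(\chi=j)=\frac{2(J-j)}{J(J+1)}$. Set $X^k_0=0$. In each round $t$:

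1. For each arm $k$, let $\chi^k_t$ be the least non-negative integer that differs from $\chi^k_s$ for all rounds $s$ covering $t$.
2. Among the arms with $\chi^k_t=\chi$, pull one with the largest $X^k_{t-1}$. Idle if there is none.
---

**Theorem 5.** *Let $\bar D\ge1$ and $\alpha\le\alpha_{\rm F}(\bar D)$. `Colour-Greedy` pulls only available arms, and its $\alpha$-regret is at most $(2\tilde D+1)(B_T+1)$.*

The function $g_\mu$ is continuous, and it has a maximiser in $(0,1)$ when $\bar D>3/2$. Since regret never exceeds $T$, Theorems 1–5 give the following.

**Corollary 1.** *Fix $\bar D>1$ and $0<\alpha\le1$. Let $\tilde D$ be sufficiently large, $B_T\ge2$ and $T\ge\max\{K,\tilde D\}$. Up to constants depending only on $\alpha$ and $\bar D$,*
$$\mathcal R^\alpha_{\rm B}=\begin{cases}\Theta(\min\{T,(K+\tilde D)B_T\})&\alpha<\alpha_{\rm B}(\bar D),\\ \Theta(T)&\alpha>\alpha_{\rm B}(\bar D),\end{cases}\qquad \mathcal R^\alpha_{\rm F}=\begin{cases}\Theta(\min\{T,\tilde DB_T\})&\alpha\le\alpha_{\rm F}(\bar D),\\ \Theta(T)&\alpha>\alpha_{\rm F}(\bar D).\end{cases}$$
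*If $\bar D>3/2$, the first bandit rate also holds at $\alpha=\alpha_{\rm B}(\bar D)$.*

## 5 Discussions

We now examine which assumptions are needed. The claims are proved in Appendix C.

**Lower moments.** Having replaced the maximum by the mean, one might try a statistic that is even less sensitive to long tasks. Every lower moment fails.

**Claim 1.** *Let $p\in(0,1)$, $\kappa>0$ and $0<\alpha\le1$. Replace (1) by $\sum_{t\in I}((D^k_t)^p-1)\le\kappa\tilde D$. Then $\mathcal R^\alpha_{\rm F}=\Omega(T)$ for all sufficiently large $\tilde D$, even if $B_T=0$.*

**Deterministic policies.** No sharper analysis of a deterministic algorithm, such as `RGA`, could give our factors.

**Claim 2.** *Let $\bar D\ge2$. In either feedback model, every deterministic policy has an instance with $B_T=0$ on which it earns at most $\lceil T/\tilde D\rceil$, while $r(\pi^*)\ge T-\lceil T/\tilde D\rceil$.*

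**The original factor.** When $\bar D=\tilde D$, the factor $\alpha_{\rm B}(\bar D)$ can be smaller than $1/(1+\tilde D)$. A different choice of $q$ covers this case.

**Claim 3.** *For arbitrary durations in $\{1,\dots,\tilde D\}$ and $\alpha=1/(1+\tilde D)$, `Coin-Greedy` with $q=1/2$ has $\alpha$-regret at most $(2K+1)(B_T+1)$.*

At this factor, Bishop et al. [2020] have a $\sqrt T$ dependence when $B_T$ is known and a $T^{3/4}$ dependence when it is not. Claim 3 removes both. The lower bound of order $\sqrt{KTB_T}$ that they discuss concerns $\alpha=1$, and Claim 3 shows that it does not extend to $\alpha=1/(1+\tilde D)$.

**Other restrictions on the durations.** The optimality of independent coin flips goes beyond the mean. Consider one arm with reward $1$ under bandit feedback. Call $f:\{0,1,\dots\}\to[0,1]$ *attainable* if, for every fixed $\tilde D$, there are policies with expected reward at least $\sum_tf(N_t)-o(T)$, uniformly over all duration sequences bounded by $\tilde D$.

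**Claim 4.** *A function $f$ is attainable if and only if some probability measure $\nu$ on $[0,1]$ satisfies $f(j)\le\int q(1-q)^j\,d\nu(q)$ for all $j\ge0$.*

**Open questions.** To come within $\varepsilon$ of $\alpha_{\rm B}$, our construction uses durations exponential in $\varepsilon^{-2}$. We do not determine the optimal factor for a fixed pair $(\bar D,\tilde D)$, or for minimal durations above $1$. We also leave open the exact order of the bandit regret at $\alpha=\alpha_{\rm B}(\bar D)$ when $1<\bar D\le3/2$.

## Broader Impact

This work is theoretical. Our algorithms decline some tasks at random, so any use in a service for people would need to consider who bears those refusals.

## References

- N. Abramson. The ALOHA system: another alternative for computer communications. *AFIPS Fall Joint Computer Conference*, 1970.
- S. Alaei. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 43(2), 2014.
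- A. Atsidakou, O. Papadigenopoulos, S. Basu, C. Caramanis, S. Shakkottai. Combinatorial blocking bandits with stochastic delays. arXiv:2105.10625, 2021.
- S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.
- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- N. Bishop, H. Chan, D. Mandal, L. Tran-Thanh. Adversarial blocking bandits. *NeurIPS*, 2020.
- A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, D. Williamson. Adversarial queuing theory. *J. ACM*, 48(1), 2001.
- N. Cesa-Bianchi, J. Honda, Y. Kuroki, A. Miyauchi, L. Zierahn. Learning periodic strategies in blocking bandits is as hard as bandits with switching costs. *COLT*, 2026.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 5(3), 2013.
- F. Ekbatani, Y. Feng, I. Kash, R. Niazadeh. Online job assignment. arXiv:2506.06893, 2025.
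- H. Fu, P. Lu, Z. G. Tang, A. Turkieltaub, H. Wu, J. Wu, Q. Zhang. Oblivious online contention resolution schemes. arXiv:2111.10607, 2021.
- R. Lipton, A. Tomkins. Online interval scheduling. *SODA*, 1994.
- L. Roberts. ALOHA packet system with and without slots and capture. *Comput. Commun. Rev.*, 5(2), 1975.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.
- W. Trotter, P. Winkler. Ramsey theory and sequences of random variables. *Combin. Probab. Comput.*, 7, 1998.
- J. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Softw.*, 11(1), 1985.
- J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## A Proofs for Theorems from Section 3

We construct random instances. A lower bound on a policy's average regret then holds on some fixed instance.

A *block* is a random sequence $(D_1,\dots,D_L)$ of durations for one arm, with $L\ge1$, $\mathbb EL<\infty$ and $t+D_t-1\le L$ for all $t$. Thus no blocking extends beyond the block. Its *excess* is $W=\sum_t(D_t-1)$, and its number of *traps* is $Z=|\{t:D_t>1\}|$.

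Fix a feedback model. The *value* of a block is the supremum, over policies, of the expected number of pulls in rounds $1,\dots,L$. The policy knows the law of the block but is not told $L$. Call a pair $(v,w)$ *enforceable* if, for every $\varepsilon>0$, some block satisfies
$$\text{value}\le(v+\varepsilon)\mathbb EL,\qquad \mathbb EW\le(w+\varepsilon)\mathbb EL,\qquad \mathbb EZ\le\varepsilon\,\mathbb EL.$$

**Lemma 1.** *Let $(v,w)$ be enforceable and $\varepsilon>0$. For every large enough integer $F$, there is a block of deterministic length $F$ and value at most $(v+\varepsilon)F$ that always has $W\le(w+\varepsilon)F$ and $Z\le\varepsilon F$. We call it an $\varepsilon$-frame.*

*Proof.* Take a block for $\varepsilon/2$, with value $V$ and length $L$. Concatenate independent copies and cut after round $F$, shortening any duration that runs past the cut. Let $\sigma_F$ be the number of copies begun by round $F$. By the strong law and the elementary renewal theorem, $\sigma_F/F\to1/\mathbb EL$ almost surely and in expectation.

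We may help the policy by showing it unshortened durations, and by revealing each copy once it has ended. Whether copy $i$ begins by round $F$ depends only on the earlier copies. Given those copies, the play in copy $i$ is a policy for the block. The expected number of pulls is therefore at most
$$V\,\mathbb E\sigma_F\le(v+\varepsilon/2+o(1))F.$$

By the strong law, the event $\{W\le(w+\varepsilon)F,\ Z\le\varepsilon F\}$ has probability $1-o(1)$. Condition on it. This multiplies the expected number of pulls of any policy by at most $1+o(1)$. ∎

The next lemma is the main construction. Write $H_n=\sum_{t\le n}1/t$.

**Lemma 2.** *Let $M$ be a bounded non-negative integer random variable with mean $w$. Put $G(p)=\mathbb E(1-p)^M$ and $v=\max_{p\in[0,1]}pG(p)$. For every $\delta\in(0,1/2]$ and $n\ge1$, there is a block with $L\le n$, $\mathbb EL=H_n$, $\mathbb EW\le wH_n$ and $\mathbb EZ\le w$, whose value under bandit feedback is at most*
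$$(v+3w\delta)H_n+1/\delta.$$
*Consequently, $(v,w)$ is enforceable under bandit feedback.*

*Proof.* **The block.** Draw $L\in\{1,\dots,n\}$ with $\mathbb P(L\ge t)=1/t$. Independently, draw $M$ and create $M$ independent markers. Marker $i$ starts at $Y^i_0=0$. In round $t$ it *moves* with probability $\delta/t$, in which case $Y^i_t=t$. Otherwise $Y^i_t=Y^i_{t-1}$.

Call round $s\ge1$ *marked* if $s=Y^i_L$ for some $i$. A marked round $s$ has duration $L-s+1$, and all other rounds have duration $1$. Then $Z\le M$ and $W\le ML$, which gives the stated expectations.

**Reduction to a binary sequence.** It suffices to bound the pulls of a deterministic policy. Let $a_t\in\{0,1\}$ indicate whether it pulls in round $t$ when all durations it has seen equal $1$. Set $a_0=0$. If the policy pulls in a round $t\le L$, it has pulled no earlier marked round. Hence $a_t=1$, and $a_s=0$ for every marked $s<t$.

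Let $p_t$ be the probability that a single marker satisfies $a_{Y_t}=1$. Then $p_0=0$ and
$$p_t-p_{t-1}=\frac\delta t\,(a_t-p_{t-1}).\tag{2}$$

A pull in round $t$ of the block requires $a_t=1$ and one of two events:

- $L\ge t$, and $a_{Y^i_{t-1}}=0$ for all $i$. By independence, this has probability $G(p_{t-1})/t$.
- Some marker moves in a round $s$ with $t\le s\le L$. By a union bound, this has probability at most
$$w\sum_{s\ge t}\frac\delta s\cdot\frac1s\le\frac{2w\delta}t.\tag{3}$$

Indeed, if $L\ge t$ and the second event fails, every marker is already at its final position after round $t-1$. The expected number of pulls is thus at most
$$\sum_{t\le n}\frac{a_t}tG(p_{t-1})+2w\delta H_n.\tag{4}$$

**Telescoping.** By (2),
$$\sum_{t\le n}\frac{a_t}tG(p_{t-1})=\sum_{t\le n}\frac{p_{t-1}G(p_{t-1})}t+\frac1\delta\sum_{t\le n}G(p_{t-1})(p_t-p_{t-1}).$$
The first sum on the right is at most $vH_n$. For the second, let $\Phi(p)=\int_0^pG$. Since $G$ is $w$-Lipschitz on $[0,1]$,
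$$G(p_{t-1})(p_t-p_{t-1})\le\Phi(p_t)-\Phi(p_{t-1})+\frac w2(p_t-p_{t-1})^2.$$
We have $0\le\Phi\le1$ and $|p_t-p_{t-1}|\le\delta/t$, so these terms add up to at most $1+w\delta^2$. Therefore (4) is at most $vH_n+1/\delta+w\delta+2w\delta H_n$, which gives the claimed bound.

For enforceability, take $\delta$ small and then $n$ large. ∎

**Lemma 3.** *Let $\psi(v)=\sum_{j\ge1}\max\{1-jv,0\}$. For every $v>0$, the pair $(v,\psi(v))$ is enforceable under full information.*

*Proof.* We use induction on $\lceil1/v\rceil$. If $v\ge1$, take a single round of duration $1$. Otherwise let $u=v/(1-v)$. Then
$$\frac1u=\frac1v-1,\qquad \frac u{1+u}=v,\qquad \frac{1+\psi(u)}{1+u}=\psi(v).$$
By induction and Lemma 1, there is an $\varepsilon$-frame for $(u,\psi(u))$ whose length $F$ satisfies $F\ge1/\varepsilon$ and $h:=(u+\varepsilon)F\ge1$.

Let $\tau\in\{1,2,\dots\}$ be geometric with mean $h$. The new block consists of $\tau-1$ rounds of duration $1$, one round of duration $F+1$, and then an independent copy of the frame. A pull in round $\tau$ forfeits the whole frame.

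Let $x$ be a policy's expected number of pulls in rounds $1,\dots,\tau$. Given $\tau\ge t$ and the policy's decision in round $t$, the event $\tau=t$ has probability $1/h$. So the policy pulls in round $\tau$ with probability $x/h$. If it does not, it makes at most $h$ further pulls in expectation. The value of the block is therefore at most $x+(1-x/h)h=h$.

Since $\mathbb EL=h+F$,
$$\frac{\text{value}}{\mathbb EL}\le\frac{u+\varepsilon}{1+u+\varepsilon}\le v+\varepsilon,\qquad \frac{\mathbb EW}{\mathbb EL}\le\frac{1+\psi(u)+\varepsilon}{1+u}\le\psi(v)+\varepsilon,\qquad \frac{\mathbb EZ}{\mathbb EL}\le2\varepsilon.$$
As $\varepsilon$ was arbitrary, the lemma follows. ∎

*Proof of Theorems 1 and 2.* We first find an enforceable pair with $v<\alpha$ and $w<\mu$.

For bandit feedback, let $M$ have mean $w$ and take values in $\{\lfloor w\rfloor,\lfloor w\rfloor+1\}$. Then $pG(p)=g_w(p)$, so $(\alpha_{\rm B}(1+w),w)$ is enforceable by Lemma 2. As a function of $w$, the quantity $g_w(p)$ interpolates the values $p(1-p)^j$ linearly, and so it is $1$-Lipschitz. Hence $\alpha_{\rm B}$ is continuous, and any $w$ slightly below $\mu$ works.

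For full information, write $\alpha_{\rm F}=\alpha_{\rm F}(\bar D)$. Its definition gives $\sum_{j=1}^J(1-j\alpha_{\rm F})\le\mu$ for every $J$, so $\psi(\alpha_{\rm F})\le\mu$. The function $\psi$ is strictly decreasing on $(0,1]$. By Lemma 3, any $v\in(\alpha_{\rm F},\alpha)$ works, with $w=\psi(v)$.

Now choose $\varepsilon>0$ with $w+\varepsilon<\mu$ and $\gamma:=\alpha(1-\varepsilon)-v-\varepsilon>0$. Fix an $\varepsilon$-frame of length $F$. Arm $1$ always pays $1$. Its durations are $\lfloor T/F\rfloor$ independent frames, followed by durations $1$. All other arms have reward $0$ and duration $1$. The path variation is $0$.

An interval of at most $\tilde D$ rounds meets at most $\tilde D/F+2$ frames. Its excess is therefore at most $(w+\varepsilon)(\tilde D+2F)$. So (1) holds, and all durations are at most $\tilde D$, once $\tilde D$ is large.

An offline schedule can pull arm $1$ in every round of duration $1$, which earns at least $(1-\varepsilon)F$ per frame. Given the earlier frames, any policy earns at most $(v+\varepsilon)F$ in expectation in each frame. Its regret is at least $\gamma F\lfloor T/F\rfloor-F$, which is at least $\gamma T/2$ for large $T$. ∎

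*Proof of Theorem 3.* **Dependence on $\tilde D$.** Let
$$b=\lceil8/\alpha\rceil,\qquad h=\big\lfloor\min\{\mu,1\}\tilde D/(4b^2)\big\rfloor,\qquad \ell=bh\le\tilde D.$$
Take $D_0\ge4/\alpha$ large enough that $h\ge4$.

An *episode* consists of $\ell$ rounds in which arm $1$ pays $1$. Each round is marked independently with probability $1/h$. A pull in a marked round blocks the arm until the episode ends, and the other rounds have duration $1$. Even under full information, each pull has conditional probability $1/h$ of being in a marked round, and at most one pull can be. So the expected number of pulls is at most $h$.

Condition on there being at most $2b$ marked rounds. By Markov's inequality this event has probability at least $1/2$, so any policy now earns at most $2h$ in expectation. The offline optimum earns at least $\ell-2b\ge\ell/2$. The regret per episode is thus at least $\alpha\ell/2-2h\ge2h$. The excess of an episode is at most $2b\ell\le\mu\tilde D/2$.

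Start $\min\{\lfloor B_T/2\rfloor,\lfloor T/\tilde D\rfloor\}$ independent episodes in rounds $1,\tilde D+1,2\tilde D+1,\dots$. Set all other rewards to $0$ and all other durations to $1$. Each episode uses variation at most $2$. An interval of at most $\tilde D$ rounds meets at most two episodes, so (1) holds. Since $h=\Omega(\tilde D)$, the regret is $\Omega(\min\{T,\tilde DB_T\})$ in both feedback models.

**Dependence on $K$.** If $K\le\tilde D$, the previous bound suffices. Otherwise $K>4/\alpha$, and we hide a good arm in each batch, as in Besbes et al. [2014]. Let all durations be $1$, and now put $\ell=\lfloor\alpha K/2\rfloor\ge\alpha K/4$. Use $\min\{\lfloor B_T/2\rfloor,\lfloor T/\ell\rfloor\}$ batches of $\ell$ rounds. In each batch, an independent uniformly random arm pays $1$. All other rewards are $0$.

A bandit policy finds this arm during the batch with probability at most $\ell/K\le\alpha/2$. Each batch therefore contributes regret at least $\alpha\ell/2$, for a total of $\Omega(\min\{T,KB_T\})$. Taking the larger of the two bounds proves the theorem. ∎

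## B Proofs for Theorems from Section 4

We first bound the total overlap on an arbitrary interval $I$. Round $s$ covers at most $D^k_s-1$ rounds. The rounds that cover some round of $I$ lie in an interval of length at most $|I|+\tilde D$. That interval splits into at most $|I|/\tilde D+2$ intervals of length at most $\tilde D$. By (1),
$$\sum_{t\in I}N^k_t\le\mu|I|+2\mu\tilde D.\tag{5}$$

Below, a maximum over the empty set is $0$.

**Lemma 4.** *Let $S_1,\dots,S_T$ be random sets of arms, and let $\beta,C\ge0$. Suppose that $\sum_{t\in I}\mathbb P(k\in S_t)\ge\beta|I|-C$ for every arm $k$ and interval $I$. Then*
$$\mathbb E\sum_t\max_{k\in S_t}X^k_t\ge\beta U-C(B_T+1).$$

*Proof.* For $y\in[0,1)$, let $\Gamma_t(y)=\{k:X^k_t>y\}$. Let $b(y)$ be the number of $t<T$ with $\Gamma_t(y)\ne\Gamma_{t+1}(y)$. The levels $y$ at which arm $k$ enters or leaves this set between rounds $t$ and $t+1$ have measure $|X^k_{t+1}-X^k_t|$. Hence $\int_0^1b(y)\,dy\le B_T$.

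Split the horizon into $b(y)+1$ intervals on which $\Gamma_t(y)$ is constant. On each interval where it is non-empty, apply the hypothesis to one of its arms. This gives
$$\sum_t\mathbb P\big(S_t\cap\Gamma_t(y)\ne\emptyset\big)\ge\beta\,|\{t:\Gamma_t(y)\ne\emptyset\}|-C(b(y)+1).$$
Integrating over $y$ proves the lemma. ∎

**Lemma 5.** *Let $\beta,C\ge0$. Suppose that, under `Coin-Greedy`, $\sum_{t\in I}\mathbb P(k\in A_t)\ge\beta|I|-C$ for every arm $k$ and interval $I$. Then*
$$\mathbb E[r(\pi)]\ge q\beta U-q(C+2/\eta)(B_T+1).$$

*Proof.* Let $S_t$ be the set of available arms that have been pulled before round $t$. An arm that has never been pulled is available, and is pulled with conditional probability at least $\eta$. Hence
$$\mathbb P(k\in S_t)\ge\mathbb P(k\in A_t)-(1-\eta)^{t-1}.$$
So Lemma 4 applies to $S_t$ with the constant $C+1/\eta$.

For $k\in S_t$, let $e^k_t=|X^k_t-\hat X^k|$, using the estimate held at the start of round $t$. The leader has the largest estimate in $A_t$. If it lies outside $S_t$, its estimate is $0$ and does not exceed its reward. In either case,
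$$X^{k_t}_t\ge\max_{k\in S_t}X^k_t-\sum_{k\in S_t}e^k_t,$$
where the left side is read as $0$ if $A_t=\emptyset$.

When $k\in S_t$ is pulled, $e^k_t$ is at most the variation of arm $k$ since its previous pull. The errors at these pulls therefore add up to at most $B_T$. Each $k\in S_t$ is pulled with conditional probability at least $\eta$, so
$$\mathbb E\sum_t\sum_{k\in S_t}e^k_t\le B_T/\eta.$$
Finally, $\mathbb E[r(\pi)]\ge q\,\mathbb E\sum_tX^{k_t}_t$. Combining these bounds proves the lemma. ∎

*Proof of Theorem 4.* Arm $k$ is available in round $t$ exactly when it was pulled in none of the $N^k_t$ rounds covering $t$. These rounds are fixed in advance, and in each of them the conditional probability of pulling $k$ is at most $q$. Thus $\mathbb P(k\in A_t)\ge(1-q)^{N^k_t}$.

The sequence $(1-q)^j$ is convex in $j$, so it lies on or above the line through its values at $m$ and $m+1$. That is, for all integers $j\ge0$,
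$$(1-q)^j\ge\beta-\lambda(j-\mu),\qquad\text{where }\beta=(1-q)^m(1-\theta q),\quad\lambda=q(1-q)^m.$$
Moreover $\lambda\mu\le(m+1)q(1-q)^m\le1$, because the middle expression is a binomial probability. By (5), the hypothesis of Lemma 5 holds with $C=2\tilde D$. Since $q\beta=g_\mu(q)$ and $q/\eta=\max\{1,qK/(1-q)\}$, the theorem follows. ∎

*Proof of Theorem 5.* The colour $\chi^k_t$ depends only on durations from earlier rounds, so the policy can compute it. Let $S_t=\{k:\chi^k_t=\chi\}$. Arm $k$ is pulled only in rounds where its colour is $\chi$, and no such round covers another. Hence $S_t\subseteq A_t$.

Put $\lambda=2/(J(J+1))$. Since $\alpha_{\rm F}(\bar D)>0$, we have $J>\mu$, and so $\lambda\mu\le1$. Since $\chi^k_t\le N^k_t$,
$$\mathbb P(k\in S_t)=\lambda\max\{J-\chi^k_t,0\}\ge\lambda(J-N^k_t)=\alpha_{\rm F}(\bar D)-\lambda(N^k_t-\mu).$$
By (5), Lemma 4 applies with $\beta=\alpha_{\rm F}(\bar D)$ and $C=2\tilde D$.

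Choosing from $S_t$ by the previous round's rewards loses at most $1$ in round $1$. In a round $t\ge2$ it loses at most $\sum_k|X^k_t-X^k_{t-1}|$. These losses add up to at most $B_T+1$. ∎

## C Proofs of Claims 1–4

*Proof of Claim 1.* Let $v=\alpha/2$. By Lemmas 1 and 3, there is an $\varepsilon$-frame for $(v,\psi(v))$. Subadditivity of $x^p$ and Hölder's inequality give, within a frame,
$$\sum_t(D_t^p-1)\le\sum_t(D_t-1)^p\le Z^{1-p}W^p\le\varepsilon^{1-p}(\psi(v)+\varepsilon)^pF.$$
For small $\varepsilon$, this is at most $\kappa F/2$, and also $\alpha(1-\varepsilon)-v-\varepsilon>0$. Concatenate frames as in the proof of Theorems 1 and 2. The new constraint holds for $\tilde D\ge2F$, and the same calculation gives linear regret. ∎

*Proof of Claim 2.* Let arm $1$ always pay $1$, and let the other arms pay $0$. Simulate the policy. Set $D^1_t=\tilde D$ in the rounds where it pulls arm $1$, and set all other durations to $1$. These pulls are at least $\tilde D$ rounds apart. So there are at most $\lceil T/\tilde D\rceil$ of them, and (1) holds because $\mu\ge1$. An offline schedule can pull arm $1$ in all the remaining rounds. ∎

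*Proof of Claim 3.* Fix an arm $k$ and an interval $I$, and let $a=\sum_{t\in I}\mathbb P(k\in A_t)$. The expected number of pulls of $k$ in $I$ is at most $a/2$. Each pull blocks at most $\tilde D-1$ rounds, and at most one pull before $I$ blocks rounds of $I$. Therefore
$$|I|-a\le(\tilde D-1)(1+a/2),\qquad\text{and so}\qquad a\ge\frac{2|I|}{\tilde D+1}-2.$$
Apply Lemma 5, which does not use (1), with $q=1/2$, $\eta=1/(2K)$, $\beta=2/(\tilde D+1)$ and $C=2$. ∎

*Proof of Claim 4.* Suppose that $\nu$ exists. Draw $q\sim\nu$ once, and pull with probability $q$ whenever the arm is available. As in the proof of Theorem 4, round $t$ earns at least $\int q(1-q)^{N_t}d\nu(q)$ in expectation. So $f$ is attainable.

Conversely, let $f$ be attainable, and take the block of Lemma 2 for an arbitrary bounded $M$. Let $\rho_t=\prod_{s<t}(1-\delta/s)$, which tends to $0$ as $t\to\infty$. After round $t-1$, a marker is at $0$ with probability $\rho_t$. It is at $s\in\{1,\dots,t-1\}$ with probability
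$$\rho_t\cdot\frac{\delta/s}{\prod_{i\le s}(1-\delta/i)}\le\rho_t\cdot\frac{\delta/s}{(1-\delta)/s}\le\rho_t.$$
So the positions $Y^i_{t-1}$ are distinct and non-zero, except with probability at most $\rho_t\,\mathbb EM^2$.

If they are, and $L\ge t$, and no marker moves in rounds $t,\dots,L$, then $N_t=M$. By (3),
$$\mathbb E\sum_{t\le L}f(N_t)\ge\sum_{t\le n}\frac{\mathbb Ef(M)-2w\delta-\rho_t\,\mathbb EM^2}t.$$

Concatenate independent blocks with $\tilde D=n$, and let $T\to\infty$. By the renewal argument of Lemma 1, attainability forces the left side to be at most the value of the block. Apply Lemma 2, divide by $H_n$, and let $n\to\infty$ and then $\delta\to0$. We obtain
$$\mathbb Ef(M)\le\max_{q\in[0,1]}\mathbb E\big[q(1-q)^M\big].\tag{6}$$

Fix $J$. For a law $P$ on $\{0,\dots,J\}$ and a probability measure $\nu$ on $[0,1]$, consider
$$\sum_jP(j)\Big(\int q(1-q)^j\,d\nu(q)-f(j)\Big).$$
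This function is bilinear and continuous on a product of compact convex sets, with the weak topology on measures. The minimum over $P$ and the maximum over $\nu$ may therefore be exchanged [Sion, 1958]. By (6), the resulting value is non-negative. Hence some $\nu_J$ satisfies the required inequality for all $j\le J$. Any weak limit point of $(\nu_J)$ satisfies it for all $j$. ∎
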